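# SMOOTH KERNELS FOR CONE-INVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Craven and Glover characterized cone-invexity by a Lagrange multiplier condition, but obtained no regularity for the kernel. For a polyhedral cone, a fixed base point and an open domain in any normed space, we show that the same condition yields a kernel as smooth as the function, up to the class $C^{1,1}$. The proof rests on a regularity theorem for the analytic centre of a polytope whose dimension may change. For the nonnegative orthant and at least two variables, higher smoothness is guaranteed exactly when the cone of multipliers is simplicial. The result fails for every non-polyhedral closed convex cone in finite dimensions. Regularity in both arguments of the kernel is obtained under additional constant rank or second order hypotheses.

2020 *Mathematics subject classification*: 90C26, 90C31, 90C46.

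## 1. Introduction

The Kuhn-Tucker conditions for the problem

$$\text{Minimize } f_0(x)\quad\text{subject to } -g(x)\in S$$

imply a global minimum at $a$ if $f=(f_0,g)$ satisfies the gradient inequality of convexity with $x-a$ replaced by some vector $\eta(x)$, called a *kernel* (Hanson [11]). Craven [5] named such functions *invex*, because the property survives a change of coordinates, and studied them through Taylor expansions of a smooth kernel. Craven and Glover [6, Theorems 2 and 3] proved, under a closed cone hypothesis, that a kernel exists exactly when every Lagrangean which is stationary at $a$ is minimized there.

Their theorem solves a separate system of inequalities for each $x$, and does not say how the solution varies with $x$. The same applies to the related characterizations in [3], [14], [15], and to the nonsmooth versions in [19], [20]. Smart [22] examined continuity of kernels, and Nishioka [18] constructed explicit kernels for special classes, motivated in part by algorithms which use them [2]. We ask how much smoothness follows from the multiplier condition alone.

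This paper proves the following.

(a) For a polyhedral cone and a fixed base point, the multiplier condition on an open set gives a kernel which is differentiable, $C^1$ or $C^{1,\alpha}$ $(0<\alpha\le1)$ whenever $f$ is (Theorem 2). No constraint qualification, nondegeneracy or completeness is assumed. In Hilbert space, for $f$ at least $C^1$, the kernel can be made a change of coordinates near $a$.

(b) For the cone $\mathbf R^m_+$ and at least two variables, the multiplier condition guarantees a twice differentiable kernel for smooth $f$ exactly when the multiplier cone is simplicial (Theorem 3).

(c) Among closed convex cones in finite dimensions, only the polyhedral ones have property (a) (Theorem 5).

Theorems 4 and 6 allow the base point to vary, under further hypotheses. An example shows that some further hypothesis is needed.

## 2. Definitions and symbols

Let $X$ and $Z$ be real normed spaces, $X_0\subset X$ an open set, and $K\subset Z$ a closed convex cone with dual cone $K^*$. Let $f\colon X_0\to Z$ be Fréchet differentiable, $a\in X_0$ and $D\subset X_0$. A *kernel at $a$ on $D$* is a function $\eta\colon D\to X$ with

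$$f(x)-f(a)-f'(a)\eta(x)\in K\qquad(x\in D).\tag{1}$$

If $D$ is not mentioned then $D=X_0$. A function $\eta(x,u)$ is a *kernel on $X_0\times U$* if $\eta(\cdot,u)$ is a kernel at each $u\in U$. The function $f$ is *$K$-invex* if it has a kernel on $X_0\times X_0$.

The *multiplier cone* is $\Lambda(a)=\{r\in K^*: rf'(a)=0\}$. Applying its elements to (1) gives the *multiplier condition*

$$(M)\qquad rf(x)\ge rf(a)\qquad(r\in\Lambda(a),\ x\in D).$$

The theorem of Craven and Glover is the converse, assuming that each cone $[f(x)-f(a),f'(a)]^T(K^*)$ is weak\* closed. For the minimization problem they take $K=\mathbf R_+\times\operatorname{cone}(S+g(a))$, with $D$ either the feasible set or $X_0$. Under their constraint qualification, $(M)$ then says that $f_0+\lambda g$ is least over $D$ at $a$, for every Kuhn-Tucker multiplier $\lambda$.

The cone $K$ is *polyhedral* if $K=\{z:Bz\ge0\}$ for some continuous linear $B\colon Z\to\mathbf R^m$. Vector inequalities are componentwise. This case covers all problems with finitely many equality and inequality constraints. A cone is *simplicial* if it is generated by a linearly independent set, possibly empty.

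The symbol $\mathcal C$ denotes any one of these classes:

- the Fréchet differentiable functions;
- the $C^1$ functions;
- the $C^{1,\alpha}$ functions, whose derivatives are locally Hölder of order $\alpha\in(0,1]$.

On $\mathbf R^m$, $\|\cdot\|$ is the maximum norm and $|\cdot|$ the Euclidean norm. The subspace of vectors supported in an index set $J$ is written $\mathbf R^J$.

A nonzero vector of a subspace $L\subset\mathbf R^m$ is *elementary* if its support is minimal. We use the *conformal decomposition* theorem [21]: each $e\in L$ is a sum of at most $m$ elementary vectors $\gamma$ of $L$, each satisfying $\gamma_ie_i>0$ whenever $\gamma_i\ne0$. Let $\kappa$ be the largest ratio of the moduli of two nonzero entries of an elementary vector, with $\kappa=1$ if $L=\{0\}$. Put

$$H=1+m\kappa,\qquad \Omega=\mathbf R^m_++L,\qquad F(c)=(c+L)\cap\mathbf R^m_+.$$

Thus $F(c)\neq\varnothing$ exactly when $c\in\Omega$. If $L=\operatorname{ran}A$, then $F(c)$ consists of the slack vectors of the system $Aw\le c$.

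Suppose that $L\cap\mathbf R^m_+=\{0\}$, so that each $F(c)$ is compact. For $c\in\Omega$, let $J(c)$ be the union of the supports of the elements of $F(c)$. The *analytic centre* $\sigma(c)$ (Sonnevend [23]) is the unique maximizer of $\sum_{i\in J(c)}\log s_i$ over $s\in F(c)$. Its support is $J=J(c)$, and $s=\sigma(c)$ satisfies

$$\sum_{i\in J}\gamma_i/s_i=0\qquad(\gamma\in L\cap\mathbf R^J).\tag{2}$$

In particular $\sigma(0)=0$.

## 3. Smooth solutions of linear inequalities

The function $\sigma$ is positively homogeneous and usually nonlinear, so it need not be differentiable on $\Omega$. We shall show that composition with $\sigma$ nevertheless preserves each class $\mathcal C$. The first lemma holds for any subspace $L$.

**LEMMA 1.** (a) *Let $e\in b+L$, $\varepsilon\ge0$ and $\|e\|>H(\|b\|+\varepsilon)$. Then there is a nonzero $\gamma\in L$ such that $\gamma_ie_i>0$ and $|e_i|>\varepsilon$ whenever $\gamma_i\neq0$.*

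(b) *If $c,\bar c\in\Omega$ and $\bar t\in F(\bar c)$, then some $t\in F(c)$ has $\|t-\bar t\|\le H\|c-\bar c\|$.*

**PROOF.** (a) We have $\|e-b\|>m\kappa(\|b\|+\varepsilon)$. Hence some term $\gamma$ in a conformal decomposition of $e-b$ has norm greater than $\kappa(\|b\|+\varepsilon)$. On its support, $e_i-b_i$ has the sign of $\gamma_i$, and $|e_i-b_i|\ge|\gamma_i|>\|b\|+\varepsilon$. Both assertions follow.

(b) Choose $t\in F(c)$ to minimize $\sum|t_i-\bar t_i|$. If the bound fails, apply (a) with $e=t-\bar t$, $b=c-\bar c$ and $\varepsilon=0$. For small $\lambda>0$ the point $t-\lambda\gamma$ belongs to $F(c)$ and gives a smaller sum, a contradiction. ∎

**THEOREM 1.** *Let $L\cap\mathbf R^m_+=\{0\}$. Then $\sigma$ is $H$-Lipschitz on $\Omega$. If $U$ is an open subset of a normed space and $c\colon U\to\Omega$ is of class $\mathcal C$, then $\sigma\circ c$ is of class $\mathcal C$. If $U$ is the whole space and $c'$ has $\alpha$-Hölder constant $M$, then $(\sigma\circ c)'$ has $\alpha$-Hölder constant at most $37mH^3M$.*

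**PROOF.** (i) *The Lipschitz bound.* Let $s=\sigma(c)$ and $t=\sigma(\bar c)$, and suppose $\|s-t\|>H\|c-\bar c\|$. Lemma 1(a) gives $0\ne\gamma\in L$ with $\gamma_i(s_i-t_i)>0$ on its support. For small $\lambda>0$, the points $s-\lambda\gamma\in F(c)$ and $t+\lambda\gamma\in F(\bar c)$ are positive on that support. The support therefore lies in $J(c)\cap J(\bar c)$. By (2), the sum of $\gamma_i(1/t_i-1/s_i)$ over it is zero. But every term is positive, a contradiction.

(ii) *Differentiation along a face.* Fix $c\in\Omega$, and write $s=\sigma(c)$, $J=J(c)$, $T=L+\mathbf R^J$. Choose a linear map $v\mapsto\hat v$ from $T$ to $\mathbf R^J$ with $v-\hat v\in L$.

For small $v\in T$ we have $s\pm\hat v\in F(c\pm v)$. The average of $s-\hat v$ with any element of $F(c+v)$ belongs to $F(c)$. Hence $J(c+v)=J$. So $\sigma(c+v)$ is determined by (2) within $s+\hat v+(L\cap\mathbf R^J)$.

The Hessian of $\sum_J\log s_i$ is negative definite on $\mathbf R^J$. By the implicit function theorem, $v\mapsto\sigma(c+v)$ is differentiable on $T$ at $0$. Its derivative $\Pi$ is described by

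$$\Pi v\in(v+L)\cap\mathbf R^J,\qquad \sum_{i\in J}\gamma_i(\Pi v)_i/s_i^2=0\quad(\gamma\in L\cap\mathbf R^J).\tag{3}$$

Thus $\Pi$ vanishes on $L$, and $\|\Pi\|\le H$ by (i). On $\mathbf R^J$, $\Pi$ is an orthogonal projection for the norm $(\sum_Jv_j^2/s_j^2)^{1/2}$. Consequently

$$|(\Pi q)_i|\le s_i\sum_{j\in J}|q_j|/s_j\qquad(q\in\mathbf R^J).\tag{4}$$

(iii) *Differentiability of the composite.* Now write $s(x)=\sigma(c(x))$. Fix $x\in U$, and take $s,J,T,\Pi$ at $c(x)$. For $x\pm h\in U$ put

$$v=c'(x)h,\qquad\theta=\max_\pm\|c(x\pm h)-c(x)\mp v\|,$$

$$\bar t=\tfrac12\big(s(x+h)+s(x-h)\big),\qquad p=\tfrac12\big(s(x+h)-s(x-h)\big).$$

By Lemma 1(b), some $t\in F(c(x))$ satisfies $\|t-\bar t\|\le H\theta$. Let $q_j$ be the point of $[-t_j,t_j]$ nearest to $p_j$. Then $q\in\mathbf R^J$. Since $|p_j|\le\bar t_j$, we also have $\|p-q\|\le H\theta$. Moreover $p$ is within $\theta$ of $v+L$. Therefore

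$$v\in q+b+L\quad\text{for some } b \text{ with }\|b\|\le(H+1)\theta.\tag{5}$$

Since $\theta=o(\|h\|)$, it follows by scaling that $c'(x)$ takes its values in $T$. By (i) and (ii),

$$s(x+h)=\sigma\big(c(x)+c'(x)h\big)+o(\|h\|)=s(x)+\Pi c'(x)h+o(\|h\|).$$

So $s(\cdot)$ is differentiable, with $s'(x)=\Pi c'(x)$.

In (5) we now know that $b\in T$, so $\Pi v=\Pi q+\Pi b$. Applying (2) to $t-s$ gives $\sum_Jt_j/s_j\le m$. Hence (4) yields $|(\Pi v)_i|\le ms_i+2H^2\theta$. Take $\|h\|=\tau$ and use the mean value inequality. Whenever the closed ball of radius $\tau$ about $x$ lies in $U$, we obtain

$$\|s_i'(x)\|\le\frac{m\,s_i(x)}\tau+2H^2\sup_{\|z-x\|\le\tau}\|c'(z)-c'(x)\|.\tag{6}$$

(iv) *Comparison of two derivatives.* Let $x,y\in U$ and $\|h\|=1$. Write $s=s(x)$, $t=s(y)$, $\xi=s'(x)h$ and $\zeta=s'(y)h$. Suppose that each index $i$ satisfies at least one of

$$|\xi_i-\zeta_i|\le\varepsilon,\tag{7}$$

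$$s_i>0,\quad t_i>0,\quad|\xi_i|\,|t_i^2/s_i^2-1|\le\varepsilon.\tag{8}$$

We claim that

$$\|\xi-\zeta\|\le H\big(\|c'(x)-c'(y)\|+\varepsilon\big).\tag{9}$$

Otherwise Lemma 1(a) applies to $e=\xi-\zeta$ and $b=(c'(x)-c'(y))h$. On the support of the resulting $\gamma$, (7) fails, so (8) holds. We may therefore use (3) at both points. Summing over the support of $\gamma$,

$$0=\sum\gamma_i\Big(\frac{\xi_i}{s_i^2}-\frac{\zeta_i}{t_i^2}\Big)=\sum\frac{\gamma_i}{t_i^2}\Big(e_i+\xi_i\Big(\frac{t_i^2}{s_i^2}-1\Big)\Big).$$

Every term on the right is positive. This contradiction proves (9).

(v) *The class $C^1$.* Let $c'$ be continuous, fix $x$ and $\varepsilon>0$, and let $y\to x$. If $s_i(x)>0$, then (8) eventually holds, uniformly in $h$. If $s_i(x)=0$, then $s_i'(x)=0$, and (6) gives

$$\limsup_{y\to x}\|s_i'(y)\|\le2H^2\sup_{\|z-x\|\le2\tau}\|c'(z)-c'(x)\|$$

for all small $\tau$. So $s_i'(y)\to0$, and (7) eventually holds, uniformly in $h$. By (9), $s'$ is continuous at $x$.

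(vi) *The class $C^{1,\alpha}$.* On a closed ball of radius $3R$ in $U$, let $\|c'\|\le M_0$ and let $c'$ have Hölder constant $M>0$. Take $x\ne y$ in the concentric ball of radius $R$, and put

$$\delta=\|x-y\|,\qquad N=M\delta^{\alpha-1}+M_0/R,\qquad G=2H^2N.$$

For $z$ on the segment $[x,y]$ and every $\tau\ge\delta$,

$$\|s_i'(z)\|\le m\,s_i(z)/\tau+G\tau.\tag{10}$$

This follows from (6) when $\tau\le2R$, and from $\|s'(z)\|\le HM_0$ when $\tau>2R$.

Fix $i$ and define $\ell(z)=(\delta^2+ms_i(z)/G)^{1/2}$. Taking $\tau=\ell(z)$ in (10) gives

$$\|s_i'(z)\|\le2G\ell(z),\qquad\text{and hence}\qquad\|\ell'(z)\|\le m.$$

Put $\varepsilon=18mG\delta$. If $\ell(x)\le4m\delta$, then $\ell(y)\le5m\delta$, and (7) holds.

Suppose instead that $\ell=\ell(x)>4m\delta$. Then $\ell(z)\le\frac54\ell$ on the segment, so

$$s_i\ge\frac{15G\ell^2}{16m},\qquad|t_i-s_i|\le\frac52G\ell\delta,\qquad\Big|\frac{t_i}{s_i}-1\Big|\le\frac{8m\delta}{3\ell}<\frac23.$$

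Thus $t_i>0$ and

$$|\xi_i|\,\Big|\frac{t_i^2}{s_i^2}-1\Big|\le2G\ell\cdot\frac83\cdot\frac{8m\delta}{3\ell}<\varepsilon,$$

which is (8). Now (9) gives

$$\|s'(x)-s'(y)\|\le37mH^3\big(M\delta^\alpha+M_0\delta/R\big).$$

So $s'$ is locally $\alpha$-Hölder. If $c'$ has Hölder constant $M$ on the whole space, then (6) is available for all $\tau$, and the argument works with $N=M\delta^{\alpha-1}$. ∎

**COROLLARY 1.** *Let $A\colon X\to\mathbf R^m$ be linear, and let $U$ be open in a normed space. Let $c\colon U\to\mathbf R^m$ and $\rho\colon U\to\mathbf R$ be of class $\mathcal C$, with $\rho\ge\|c\|$; for instance $\rho=1+|c|^2$. Suppose that $Aw\le c(x)$ is solvable for each $x$ in a set $D\subset U$.*

*Then there is a solution $w(x)$, continuous on $D$ and of class $\mathcal C$ on $\operatorname{int}D$, with $\|w(x)\|\le C\rho(x)$, where $C$ depends only on $A$. If $\operatorname{ran}A\cap\mathbf R^m_+=\{0\}$, the bound may be replaced by $C\|c(x)\|$.*

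**PROOF.** Let $L=\operatorname{ran}A$. If $L\cap\mathbf R^m_+=\{0\}$, choose a linear right inverse $R\colon L\to X$ of $A$, and set $w=R(c-\sigma\circ c)$. Theorem 1 gives all the assertions.

In general, Lemma 1(b) with $\bar c=\bar t=0$ gives, for each $x\in D$, a solution with $\|Aw\|\le(H+1)\|c(x)\|$. So the system stays solvable when we append the inequality

$$-\sum_i(Aw)_i\le m(H+1)\rho(x).$$

The rows of the enlarged system sum to zero, so the first case applies to it. ∎

**REMARK 1.** Lemma 1(b) is a form of Hoffman's bound [12], and conformal decomposition is a standard way to prove such estimates (see [8]). Steps (i) and (ii) are in the spirit of the sensitivity analysis of Holder, Sturm and Zhang [13], and of the bound for scaled projections in [24]. Inequality (6) imitates Glaeser's inequality for nonnegative functions [10], and the scale $\ell$ is of the kind used by Fefferman and Phong [9]. The new assertion in Theorem 1 is regularity across changes in the dimension of the polytope.

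For one unknown, Corollary 1 inserts a smooth function between a finite maximum and a finite minimum. This is the Riesz decomposition problem, studied for smooth functions by Nagel and Rudin [17]. For $C^{1,1}$ functions on Hilbert space it is a case of Ilmanen's lemma (see [4]). Existence for several unknowns can also be reduced to one unknown by elimination, as in Theorem 4 below. Theorem 1 works in any normed space, and supplies a canonical solution with a constant polynomial in $m$ and $\kappa$.

## 4. Polyhedral cones

In this section $K=\{z:Bz\ge0\}$. We begin with the main result.

**THEOREM 2.** *Let $K$ be polyhedral, let $f$ be of class $\mathcal C$, and let $a\in X_0$, $D\subset X_0$. Then $(M)$ holds if and only if $f$ has a kernel at $a$ on $D$ which is continuous on $D$ and of class $\mathcal C$ on $\operatorname{int}D$.*

*If $X$ is a Hilbert space, or if $K\cap\operatorname{ran}f'(a)\subset-K$, this kernel can be chosen so that also*

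$$\eta(x)=x-a+o(\|x-a\|).\tag{11}$$

**PROOF.** Any kernel gives $(M)$. Conversely assume $(M)$, and put

$$A=Bf'(a),\qquad c(x)=B\big(f(x)-f(a)-f'(a)(x-a)\big).$$

If $\mu\ge0$ and $\mu A=0$, then $\mu B\in\Lambda(a)$, so $\mu c(x)\ge0$ on $D$. By Farkas' lemma, $Aw\le c(x)$ is solvable for each $x\in D$. Take $w$ from Corollary 1. Then $\eta(x)=x-a+w(x)$ is a kernel with the stated regularity.

If $K\cap\operatorname{ran}f'(a)\subset-K$, then $\operatorname{ran}A\cap\mathbf R^m_+=\{0\}$. Hence $\|w(x)\|\le C\|c(x)\|=o(\|x-a\|)$.

If $X$ is a Hilbert space, it suffices to choose $\rho(x)=o(\|x-a\|)$ in Corollary 1. We first construct such a majorant $\rho_0$ near $a$. For the class $C^{1,\alpha}$, take a large multiple of $\|x-a\|^{1+\alpha}$. For the other two classes, choose a continuous nondecreasing $\omega$ with $\omega(0)=0$ and $\|c(x)\|\le\|x-a\|\,\omega(\|x-a\|)$ near $a$. Then take the $C^1$ function

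$$\rho_0(x)=\int_0^{2\|x-a\|}\omega(t)\,dt.$$

Finally put $\rho=\chi\rho_0+(1-\chi)(1+|c|^2)$. Here $\chi$ is a smooth function of $\|x-a\|^2$ with values in $[0,1]$, equal to $1$ near $a$ and supported in a sufficiently small ball. ∎

**COROLLARY 2.** *Let $X$ be a Hilbert space, $K$ polyhedral, and $f$ of class $C^1$ or $C^{1,\alpha}$. Then every $rf$ with $r\in\Lambda(a)$ has a local minimum at $a$ if and only if there is a local diffeomorphism $\varphi$ of the same class, with $\varphi(0)=a$, such that $h=f\circ\varphi$ satisfies*

$$h(v)-h(0)-h'(0)v\in K\quad\text{for all }v\text{ near }0.$$

**PROOF.** The cone $\Lambda(a)$ is finitely generated, so the local minima give $(M)$ on a single open ball about $a$. The kernel satisfying (11) has $\eta(a)=0$ and $\eta'(a)=I$. Let $\varphi$ be its local inverse. For the converse, apply $r$ to the displayed inclusion. ∎

**REMARK 2.** (i) For finitely many constraints, Theorem 2 strengthens the characterizations in [6, Theorems 2 and 3] and [15] without adding a hypothesis. The inclusion $K\cap\operatorname{ran}f'(a)\subset-K$ holds when some Kuhn-Tucker multiplier is positive on every active inequality. At boundary points of $D$, only continuity, and (11) at $a$, are asserted.

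(ii) When $Z$ is finite dimensional, the first assertion needs only that $K+\operatorname{ran}f'(a)$ be polyhedral. Indeed there is then a finitely generated $K'\subset K$ with $K'+\operatorname{ran}f'(a)=K+\operatorname{ran}f'(a)$. It has the same multiplier cone, and Theorem 2 applies to it.

We now determine when the class $C^{1,1}$ can be exceeded.

**THEOREM 3.** *Let $K=\mathbf R^m_+$, let $A\colon X\to\mathbf R^m$ be continuous and linear, and put $\Lambda=\{r\ge0:rA=0\}$.*

(a) *If $\Lambda$ is simplicial, there is a polynomial $\Psi\colon\mathbf R^m\to X$ of degree at most two such that $\Psi(f(x)-f(a))$ is a kernel at $a$ on $D$, for every $f$ satisfying $f'(a)=A$ and $(M)$. This kernel is $C^k$, $C^\infty$ or analytic whenever $f$ is.*

(b) *If $\Lambda$ is not simplicial and $\dim X\ge2$, there is a continuous quadratic polynomial $f$ with $f'(0)=A$, satisfying $(M)$ at $0$ on $X$, for which no kernel at $0$ is twice differentiable at $0$.*

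**PROOF.** Let $I$ be the union of the supports of the elements of $\Lambda$, and let $V=\operatorname{span}\Lambda$. Some element of $\Lambda$ has support $I$, so

$$V=\{r\in\mathbf R^I:rA=0\},\qquad\Lambda=V\cap\mathbf R^m_+.$$

By Farkas' lemma, every linear functional on $V$ which is nonnegative on $\Lambda$ has the form $r\mapsto re$ with $e\in\mathbf R^m_+$.

(a) Let $r^1,\dots,r^k$ be independent generators of $\Lambda$. Represent the dual basis by vectors $e^j\ge0$, and define

$$z(c)=c-\sum_j(r^jc)e^j.$$

Every element of $V$ annihilates $z(c)$. So there is a linear $R\colon\mathbf R^m\to X$ such that $ARc$ and $z(c)$ agree on $I$.

The elements of $\Lambda$ vanish outside $I$. Farkas' lemma therefore gives $d\in X$ with $Ad\le0$ and $(Ad)_i\le-1$ for $i\notin I$. Put

$$\Psi(c)=Rc+\big(1+|z(c)-ARc|^2\big)d.$$

Then $A\Psi(c)\le z(c)$. For $c=f(x)-f(a)$ with $x\in D$, condition $(M)$ gives $z(c)\le c$, as required.

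(b) We use a theorem of Aubrun, Lami, Palazuelos and Plávala [1]. Let $C_1,C_2$ be closed pointed convex cones with nonempty interiors in finite dimensional spaces, neither of them simplicial. Then some tensor is nonnegative on every $\phi_1\otimes\phi_2$ with $\phi_j\in C_j^*$, but is not a sum of products $c_1\otimes c_2$ with $c_j\in C_j$.

Take for $C_1$ the dual of $\Lambda$ in $V'$, and for $C_2$ the nonnegative quadratic forms on $\mathbf R^2$. We obtain a linear map $T$ from $V$ to quadratic forms, with $T(\Lambda)\subset C_2$, which has no representation

$$T(r)=\sum_{i\in I}r_iP_i,\qquad P_i\in C_2.\tag{12}$$

Extend $T$ linearly to $\mathbf R^m$, say $T(r)=\sum r_iQ_i$. Choose a continuous projection $\pi$ of $X$ onto a plane, identified with $\mathbf R^2$. Put $f_i(x)=(Ax)_i+Q_i(\pi x)$. For $r\in\Lambda$ we have $rf(x)=T(r)(\pi x)\ge0$, so $(M)$ holds.

Suppose a kernel $\eta$ is twice differentiable at $0$. The function $s=f-A\eta$ is nonnegative, and $rs(x)=T(r)(\pi x)$ for $r\in V$. Hence $s_i(0)=0$ for $i\in I$. On the plane, each such $s_i$ therefore equals $P_i(x)+o(|x|^2)$ with $P_i\in C_2$. Comparing second order terms gives (12), a contradiction. ∎

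**REMARK 3.** Consider a Kuhn-Tucker point of a problem with finitely many inequalities, and omit the inactive ones. Under the constraint qualification of [6, Theorem 2], $\Lambda$ is the cone over the polytope of Kuhn-Tucker multipliers. The criterion in Theorem 3 is then that this polytope be a simplex.

The next result lets the base point move.

**THEOREM 4.** *Let $K$ be polyhedral, let $f$ and $f'$ be of class $\mathcal C$, and let $(M)$ hold on $X_0$ at every point of $X_0$. Suppose each subfamily of the rows of $Bf'(u)$ has constant rank for $u$ near $u_0$. Then $f$ has a kernel of class $\mathcal C$ on $X_0\times U$, for some neighbourhood $U$ of $u_0$. The points $u_0$ satisfying the rank condition form an open dense subset of $X_0$.*

**PROOF.** Write $A(u)=Bf'(u)$, $c=B(f(x)-f(u))$ and $V(u)=\{r:rA(u)=0\}$. The supports of the elementary vectors of $V(u)$ are the minimal dependent sets of rows. These do not change on a small ball $U$ about $u_0$. For each support, normalize one fixed entry to be $\pm1$. By Cramer's rule the resulting finitely many vectors are of class $\mathcal C$ in $u$, and their entries have constant signs.

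We construct nonnegative functions $s_1,\dots,s_m$ of class $\mathcal C$ on $X_0\times U$, one at a time. At each stage we require that their values can be completed to a nonnegative vector of $c+\operatorname{ran}A(u)$. Initially such a vector exists by $(M)$.

By Farkas' lemma, nonnegative numbers $s_1,\dots,s_k$ can be so completed exactly when

$$\sum_{j\le k}r_js_j\le rc\quad\text{for all }r\in V(u)\text{ with }r_j\ge0\ (j>k).$$

By conformal decomposition, only elementary $r$ need be tested. Given $s_1,\dots,s_{k-1}$, the admissible values of $s_k$ thus form a nonempty interval. After division by the nonzero $r_k$, this interval is described by fixed finite lists of lower and upper bounds of class $\mathcal C$. Corollary 1, with one unknown, supplies $s_k$.

Choose a subspace $X_1\subset X$ which $A(u_0)$ maps isomorphically onto its range. After shrinking $U$, the same holds for every $A(u)$. The solution $\eta\in X_1$ of $A(u)\eta=c-s$ is the required kernel.

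Finally, each of the finitely many rank functions is bounded, integer valued and lower semicontinuous. Each is therefore locally constant on an open dense set. ∎

## 5. General cones

We first show that Theorem 2 extends to no other closed convex cone in finite dimensions, even when a kernel is known to exist.

**THEOREM 5.** *Let $K\subset\mathbf R^m$ be a closed convex cone which is not polyhedral. Then, on some $\mathbf R^n$, there are*

(a) *a quadratic polynomial satisfying $(M)$ at every point, which has no kernel at $0$;*

(b) *a $K$-invex $C^\infty$ function for which every kernel at $0$ is unbounded near $0$.*

**PROOF.** By Mirkil's theorem [16], a finite dimensional closed convex cone whose projections are all closed is polyhedral. So there are a subspace $L$ and a point $z\in\overline{K+L}\setminus(K+L)$. Let $k$ lie in the relative interior of $K$, and hence of $K+L$. Then $z+\varepsilon k\in K+L$ for every $\varepsilon>0$. On $L\times\mathbf R$ consider

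$$f(y,t)=y+t^2z+\psi(t^2)k.$$

(a) Take $\psi=0$. If $r\in K^*$ and $rf$ has a stationary point, then $r$ annihilates $L$. So $rz\ge0$, and $rf=t^2rz$ is convex. This proves $(M)$. But $\operatorname{ran}f'(0)=L$ and $f(0,1)-f(0,0)=z\notin K+L$, so there is no kernel at $0$.

(b) Put

$$N(\varepsilon)=\min\{|y|:y\in L,\ z+\varepsilon k-y\in K\}.$$

This function is nonincreasing. Since $K$ is closed, $N(\varepsilon)\to\infty$ as $\varepsilon\downarrow0$. Choose $\varepsilon_j\downarrow0$ with $N(\varepsilon_j)\ge j^2$. Choose a smooth $\psi$, vanishing on $(-\infty,0]$, with $\psi''>0$ on $(0,\infty)$ and $\psi''\le\varepsilon_j$ on $(0,1/j]$ for each $j$.

The function $(y,\tau)\mapsto y+\tau z+\psi(\tau)k$ is $K$-convex. Hence $f$ has a kernel at each point with $t\ne0$, where $(y,t)\mapsto(y,t^2)$ has invertible derivative. It also has one at each point with $t=0$, since $f$ takes its values in $K+L$.

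At $x=(0,j^{-1/2})$, the $L$-component of any kernel at $0$ has norm at least

$$j^{-1}N\big(j\psi(1/j)\big)\ge j^{-1}N(\varepsilon_j)\ge j.\qquad∎$$

If the Lagrangeans have strict nondegenerate minima, both polyhedrality and the closed cone hypothesis can be omitted.

**THEOREM 6.** *Let $X=\mathbf R^n$, let $K\subset Z$ have nonempty interior, and let $f$ be $C^2$. Suppose that, for every $u\in X_0$ and every nonzero $r\in\Lambda(u)$, the form $rf''(u)$ is positive definite and $rf(x)>rf(u)$ for all $x\ne u$. Then $f$ has a $C^{1,1}$ kernel on $X_0\times X_0$ which is $C^\infty$ off the diagonal and satisfies $\eta(x,u)=x-u+O(|x-u|^2)$ locally uniformly.*

**PROOF.** Let $W$ be the manifold of triples $(u,v,t)$ with $|v|=1$, $t\in\mathbf R$ and $u,u+tv\in X_0$. Define

$$q(u,v,t)=t^{-2}\big(f(u+tv)-f(u)-tf'(u)v\big),\qquad q(u,v,0)=\tfrac12f''(u)(v,v).$$

By Taylor's theorem, $q$ is continuous on $W$.

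At each point of $W$, some $w\in\mathbf R^n$ satisfies $q-f'(u)w\in\operatorname{int}K$. Otherwise separation would give a nonzero $r\in\Lambda(u)$ with $rq\le0$, contrary to hypothesis. The same $w$ works at nearby points. A partition of unity therefore gives a $C^\infty$ function $w$ on $W$ satisfying this inclusion.

Put $\eta(u,u)=0$ and, with $t=|x-u|>0$,

$$\eta(x,u)=x-u+t^2\,w\big(u,(x-u)/t,t\big).$$

This is a kernel. Near the diagonal, the last term and its first and second derivatives are respectively $O(t^2)$, $O(t)$ and $O(1)$, locally uniformly. So $\eta$ is $C^1$. A segment either lies in the diagonal, where $\eta'$ is constant, or meets it at most once. Hence $\eta'$ is locally Lipschitz. ∎

## 6. Examples

(i) *The failure of second derivatives can persist under perturbation.* Let $K=\mathbf R^5_+$ and $p_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$ for $j=0,\dots,4$. On $\mathbf R^2$ define

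$$f_j(x)=p_j\cdot x+Q_j(x),\qquad Q_j(x)=6(p_j\cdot x)^2-|x|^2.$$

The multipliers at $0$ with sum $1$ form a pentagon. With $\beta=\cos(\pi/5)$, its vertices are the cyclic permutations of

$$r=(2\beta,0,1,1,0)/(2+2\beta).$$

For these, the matrix $\sum r_jp_jp_j^T$ has eigenvalues $\beta$ and $1-\beta$, both greater than $1/6$. So $\sum r_jQ_j$ is positive definite throughout the pentagon.

By compactness, there is a disc $X_0$ about $0$ on which every nonzero Lagrangean having a stationary point in $X_0$ has positive definite Hessian. This remains true for all functions sufficiently close to $f$ in the $C^2$ norm. By Theorem 6, each of these functions has a $C^{1,1}$ kernel on $X_0\times X_0$.

If the disc and the perturbation are small enough, no kernel at any $u\in X_0$ is twice differentiable at $u$. To see this, suppose that a perturbation $\tilde f$ has such a kernel, with quadratic Taylor term $\Gamma$. The gradients $\tilde f_j'(u)$ positively span $\mathbf R^2$, so (1) forces $\eta(u)=0$. Second order terms in (1) then give

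$$\tilde f_j'(u)\Gamma(v)\le\tfrac12\tilde f_j''(u)(v,v).$$

By positive spanning, these inequalities bound $\Gamma$ uniformly. If they held along a sequence with $\tilde f\to f$ and $u\to0$, a limit would be a quadratic map $\Gamma$ with $p_j\cdot\Gamma(v)\le Q_j(v)$ for all $j$ and $v$.

Take $v=p_j^\perp$, the rotation of $p_j$ through $\pi/2$, and sum over $j$. The right side is $-5$. The left side is the sum of a cubic form over a regular pentagon, which is $0$. This is a contradiction.

(ii) *Theorem 2 is not uniform in the base point.* Let $K=\mathbf R^2_+$ and

$$f(s,y)=(s^6+s^2y^2,\,-y).$$

If $s\ne0$, the derivative is invertible. If $s=0$, the multiplier cone is generated by $(1,0)$, and the first component is at its minimum. So $(M)$ holds everywhere, and Theorem 3(a) gives a polynomial kernel at each point.

Now take $x=(0,1)$ and $u=(s,s^2)$ with $s>0$. Any kernel satisfies

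$$\eta_2\ge1-s^2,\qquad8s^5\eta_1+2s^4\eta_2\le-2s^6.$$

Hence $\eta_1\le-1/(4s)$. No kernel is locally bounded in $(x,u)$, so the rank condition cannot be omitted from Theorem 4.

(iii) *Some hypothesis is needed for* (11). Let $X=\ell^1\times c_0\times\mathbf R$, $K=\mathbf R^2_+$, $a=0$ and

$$f(y,z,t)=\big(\langle y,z\rangle-t,\ -\langle y,z\rangle-t\big).$$

Here $\Lambda(0)=\{0\}$, so a polynomial kernel exists. Suppose there were a $C^{1,1}$ kernel with $\eta(0)=0$. Its last component, restricted to $t=0$, would be a function $\phi$ with $\phi(y,z)\ge|\langle y,z\rangle|$ and $\phi(0,0)=0$. If $M>0$ is a Lipschitz constant for $\phi'$ near $0$, then

$$2|\langle y,z\rangle|\le\phi(y,z)+\phi(y,-z)\le2\phi(y,0)+M\|z\|^2.$$

Taking the supremum over $\|z\|=\|y\|/M$ gives $\phi(y,0)\ge\|y\|^2/(2M)$ for small $y$. Composition with a cut-off then produces a nonzero Fréchet differentiable function on $\ell^1$ with bounded support. This is impossible, since a separable Banach space carrying such a function has separable dual [7, Chapter II].
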